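\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Fo}{\mathcal{F}}
\newcommand{\Ca}{\mathcal{C}}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf SMOOTHNESS, ROOT-$n$ ESTIMATION AND THEIR LIMITS}
\vspace{2pt}
\centerline{\large\bf FOR THE $GARCH(1,1)$ VOLATILITY FUNCTION}
\vspace{20pt}

\begin{quotation}
\noindent\textbf{Abstract}:
Giordano and Parrella summarize a $GARCH(1,1)$ model by the conditional variance given the last return. They estimate this function at the rate $n^{-2/5}$, assuming that it has two derivatives and that the errors have a continuous positive density. We study how far this result can be improved for models with positive coefficients and finite variance. If the error \emph{distribution function} is H\"older continuous, of any order, then the volatility function is infinitely differentiable at the nonzero points where the return density is positive. No error density is needed. With a fourth error moment, the function and its derivatives can be estimated at the rate $n^{-1/2}$ on compact sets of such points. Our main example shows that H\"older continuity cannot be replaced by continuity. For some bounded symmetric errors with a continuous distribution function, the volatility function is nowhere H\"older on an interval inside the support of the returns. No estimator with polynomially bounded slope then attains even the uniform rate $(\log n)^{-s}$, $s>1$. We also prove that $n^{-1/2}$ cannot be improved at a fixed nonzero point, and that $n^{-2/5}$ is a minimax lower bound near the origin for twice differentiable error densities.

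\vspace{9pt}
\noindent{\it\textbf{Key words and phrases:}}
Nonparametric volatility estimation, News Impact Curve, singular errors, lower bounds.
\end{quotation}

\section{Introduction}

The response of volatility to the latest return has been a standard way of comparing financial models since \cite{EngNg93} introduced the News Impact Curve. Nonparametric methods estimate this response without fixing its shape, at the price of smoothness assumptions and slower rates.

Local polynomial estimators for autoregressive volatility models were analyzed in \cite{HarTsy97}. The lagged volatility was added as a second, latent, regressor in \cite{BulMcn02}, and minimax rates for the resulting models are now known up to logarithmic factors \cite{MeiKre16,DenAlt26}. Giordano and Parrella \cite{GioPar16} took another route. They average the latent regressor out of the $GARCH(1,1)$ model of \cite{Bol86} and read $\sigma^2(x)=E(X_t^2|X_{t-1}=x)$ as a News Impact Curve. Their local linear estimator has the rate $n^{-2/5}$. However, $\sigma^2(x)$ has no closed form, and its smoothness is assumed rather than derived. This leaves two questions: i) how regular is this function, and ii) how well can it be estimated when the error law is unknown?

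The closest results that we know concern densities. Delaigle, Meister and Rombouts \cite{DelAlt16} consider errors with an unknown density. They derive smoothness properties of the density of the log-volatility and estimate it at the rate $n^{-1/2}$. Truquet \cite{Tru16} reaches the same rate for the density of the returns away from the origin, when the error density and its first two derivatives are bounded. On the probabilistic side, the stationary $GARCH(1,1)$ variance is a \emph{perpetuity}, so its law is of pure type \cite{AlsAlt09}. Bounds on the density of a perpetuity in terms of the density of its multiplier are given in \cite{KnaNei08}.

We show that the volatility recursion creates smoothness by itself, and we construct an example in which it fails to do so. For models with positive coefficients and finite variance, we prove the following. \emph{a}) If the error distribution function is H\"older continuous, as for the Cantor distribution, then $\sigma^2$ is infinitely differentiable at the nonzero points where the return density is positive. \emph{b}) If the errors also have a fourth moment, then a plug-in estimator has the rate $n^{-1/2}$ there, for every derivative. \emph{c}) There are errors with a continuous distribution function for which $\sigma^2$ is nowhere H\"older on an interval inside the support, so that estimators with polynomially bounded slope have no polynomial uniform rate. \emph{d}) The rate $n^{-1/2}$ is a minimax lower bound already for Gaussian errors. Over twice differentiable error densities, no estimator beats the rate $n^{-2/5}$ of \cite{GioPar16} uniformly near the origin.

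Section \ref{MOD} sets out the model and the smoothness result, and section \ref{EST} gives the estimator. The example is in section \ref{EX} and the minimax bounds are in section \ref{LOW}. Section \ref{END} concludes. The Appendix lists the assumptions and contains the proofs.

\section{The volatility function of a $GARCH(1,1)$ model}\label{MOD}

Throughout, $\{X_t\}$ is the strictly stationary solution of
\begin{equation}\label{garch}
X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+\beta\sigma_{t-1}^2,
\end{equation}
where $\alpha_0,\alpha_1,\beta>0$ and $\alpha_1+\beta<1$. The errors are i.i.d., with mean zero, variance one and distribution function $F$. Let $\nu$ be the law of $A=\alpha_1\varepsilon^2+\beta$. Then $\sigma_t^2/\alpha_0$ is distributed as
\begin{equation}\label{perp}
V=1+A_1+A_1A_2+A_1A_2A_3+\cdots,
\end{equation}
with independent $A_j\sim\nu$. Taking $\varepsilon$ independent of $V$ and $X=(\alpha_0V)^{1/2}\varepsilon$, the \emph{volatility function} is
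\begin{equation}\label{nic}
\sigma^2(x)=E(X_t^2|X_{t-1}=x)=\alpha_0+\alpha_1x^2+\alpha_0\beta\,E(V|X=x).
\end{equation}
It is defined up to null sets for the law of $X$. We use it only as a conditional variance, and we do not suppose that $\{X_t\}$ is a Markov chain.

\begin{theorem}\label{th1}
In model (\ref{garch}), let $F$ be H\"older continuous of some fixed order on every bounded interval (assumptions (a)). Then $V$ has a density $p\in C^\infty(\R)$, and the functions
\[
\Psi_l(x)=E\left[v^lp(v)\,\Ind(x\varepsilon>0)\right],\qquad v=\frac{x^2}{\alpha_0\varepsilon^2},\quad l=1,2,
\]
are infinitely differentiable for $x\ne0$. The returns have the density $f_X(x)=2\Psi_1(x)/|x|$. On $\mathcal{D}=\{x\ne0:f_X(x)>0\}$ the volatility function has the infinitely differentiable version
\begin{equation}\label{ratio}
\sigma^2(x)=\alpha_0+\alpha_1x^2+\alpha_0\beta\,\Psi_2(x)/\Psi_1(x).
\end{equation}
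\end{theorem}

The theorem covers every locally bounded error density, hence all the errors allowed in \cite{GioPar16}, as well as singular laws of arbitrarily small positive dimension.

The idea is to permute a block of $m$ multipliers in (\ref{perp}). This preserves their product but changes the partial sum. Bourgain's sum-product estimate \cite{Bou10,OrpAlt23} shows that most pairs of the $m!$ partial sums have nearly orthogonal phases at high frequencies. Each block therefore gains a factor of order $(m!)^{-1/2}$ in the characteristic function, while it reduces the frequency by a factor no smaller than $\beta^m$. Since $m$ is arbitrary, the decay is faster than any power. Grouping compositions with a common contraction ratio is a device from the theory of self-similar measures \cite{LinVar16,SagAlt18}.

\section{Root-$n$ estimation of volatility}\label{EST}

As in \cite{DelAlt16,Tru16}, we exploit the parametric recursion. Given $X_1,\ldots,X_n$, let $\widehat\theta=(\widehat\alpha_0,\widehat\alpha_1,\widehat\beta)$ estimate $\theta=(\alpha_0,\alpha_1,\beta)$. Run (\ref{garch}) with $\widehat\theta$ from $\widehat\sigma_1^2=\widehat\alpha_0$, and put
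\[
\widehat\varepsilon_t=X_t/\widehat\sigma_t,\qquad \widehat A_t=\widehat\alpha_1\widehat\varepsilon_t^2+\widehat\beta .
\]
Let $\widehat\nu$ be the average of the uniform laws on $[\widehat A_t,\widehat A_t+n^{-1/2}]$, and let $\widehat p$ be the density of (\ref{perp}) when $A_j\sim\widehat\nu$. Define
\[
\widehat\Psi_l(x)=\frac1n\sum_{t=1}^n\widehat v_t^{\,l}\,\widehat p(\widehat v_t)\,\Ind(xX_t>0),\qquad \widehat v_t=\frac{x^2}{\widehat\alpha_0\widehat\varepsilon_t^2}.
\]
The estimator $\widehat\sigma^2(x)$ is obtained by substituting $\widehat\theta$ and $\widehat\Psi_l$ in (\ref{ratio}). There is no bandwidth to select, and the H\"older order of $F$ is not used.

\begin{theorem}\label{th2}
In the setting of Theorem \ref{th1}, suppose that $E\varepsilon_t^4<\infty$ and that $\widehat\theta$ is root-$n$ consistent (assumptions (b)). Let $K\subset\mathcal{D}$ be compact. Then $\widehat\sigma^2$ is well defined on $K$ with probability tending to one, and for every $k\ge0$
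\[
\sup_{x\in K}\left|\frac{d^k}{dx^k}\left\{\widehat\sigma^2(x)-\sigma^2(x)\right\}\right|=O_p(n^{-1/2}).
\]
\end{theorem}

\begin{remark}
One may take for $\widehat\theta$ the Gaussian quasi-likelihood estimator over a compact parameter set with $\theta$ in its interior \cite{FraZak04}. The returns need not have a fourth moment. Unlike the local linear estimator, $\widehat\sigma^2$ relies on the recursion (\ref{garch}) being correctly specified.
\end{remark}

\section{An irregular volatility function with continuous errors}\label{EX}

The H\"older order plays no role in the conclusions of Theorems \ref{th1} and \ref{th2}, so one might expect continuity of $F$ to be enough. It is not. For $s>0$, let $\Hs_s$ be the space of functions, on a given interval, with finite norm
\[
\|g\|_{\Hs_s}=\sup_y|g(y)|+\sup_{y\ne y'}|g(y)-g(y')|\,\log^s\!\left(e+|y-y'|^{-1}\right).
\]
It contains all bounded H\"older functions. Intervals always have positive length.

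\begin{theorem}\label{th3}
Consider a model (\ref{garch}) with parameters $(\alpha_0,\alpha_1^*,\beta^*)$ and a symmetric error law $F^*$ under which $\alpha_1^*\varepsilon^2+\beta^*\le1$ almost surely. Let $K$ be a compact interval in $(0,\sqrt{\alpha_0/\alpha_1^*})$. There are models (\ref{garch}) with the same $\alpha_0$, with $(\alpha_1,\beta)$ arbitrarily close to $(\alpha_1^*,\beta^*)$ and with $F$ arbitrarily close to $F^*$ in the weak topology, such that:
\begin{itemize}
\item the errors are symmetric and bounded, and $F$ is continuous;
\item the support of $X_t$ contains $K$;
\item for every $s>1$, $\sigma^2$ has no version in $\Hs_s$ on any subinterval of $K$.
\end{itemize}
\end{theorem}

Every admissible parameter value has such an $F^*$, for instance the law of a random sign. The uniform law qualifies when $3\alpha_1^*+\beta^*\le1$. So the example occurs for a dense set of parameters.

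\begin{corollary}\label{cor1}
Take a model given by Theorem \ref{th3} and an interval $K'\subset K$. Let $\widetilde\sigma_n^2$ be estimators whose Lipschitz constants on $K'$ are $O_p(n^\lambda)$ for some $\lambda>0$. Then, for every $s>1$,
\[
\mathop{\rm ess\,sup}_{x\in K'}\left|\widetilde\sigma_n^2(x)-\sigma^2(x)\right|\quad\mbox{is not}\quad O_p\!\left((\log n)^{-s}\right),
\]
where the essential supremum refers to the law of $X_t$.
\end{corollary}

The slope condition holds for any estimator that is truncated to a bounded range and linearly interpolated on a grid of mesh $n^{-\lambda}$. In that form it covers local polynomials of any order and with any bandwidth.

The construction starts from multipliers of the form $A=2^i3^j$, whose products tend to be reciprocals of integers. Arithmetic obstructions to regularity go back to \cite{Erd39}. The use of all the absolute values of $\mathbb{Q}$ for random affine maps follows \cite{Bro06}, and evaluating a refinement equation at rational points is familiar from \cite{DauLag91}. Two difficulties are specific to our problem. First, the intercept in $v\mapsto1+av$ is fixed, so only $a$ can be perturbed. We compensate by continuing analytically in $a$. Second, $\sigma^2$ is a ratio, and irregularities of its numerator and denominator might cancel. We exclude this by varying $\beta$ while keeping the law of $V$ fixed.

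\section{Minimax lower bounds for volatility}\label{LOW}

The next result shows that the rate in Theorem \ref{th2} cannot be improved, and that it cannot hold uniformly up to the origin, even for smooth errors. Let $\phi$ be the standard normal density. The infima are over all estimators $T_n$ based on $X_1,\ldots,X_n$.

\begin{theorem}\label{th4}
i) Fix $x\ne0$, $\alpha_1$ and $\beta$. Let the errors be Gaussian, and let $\alpha_0$ range over an interval. For some $c>0$,
\[
\liminf_{n\to\infty}\inf_{T_n}\sup_{\alpha_0}P\left(|T_n-\sigma^2(x)|\ge cn^{-1/2}\right)\ge1/4.
\]
ii) Fix $\theta$ and $\eta>0$. Let $f$ range over the positive symmetric error densities of variance one that equal $\phi$ outside $[-1,1]$ and satisfy $\|f-\phi\|_{C^2}\le\eta$. For some $c>0$, with $x_n=n^{-1/5}$,
\[
\liminf_{n\to\infty}\inf_{T_n}\sup_fP\left(|T_n-\sigma^2(x_n)|\ge cn^{-2/5}\right)\ge1/4.
\]
\end{theorem}

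\section{Conclusions}\label{END}

For the one-lag volatility function of model (\ref{garch}), we have obtained:
\begin{itemize}
\item infinite differentiability on $\mathcal{D}$ when $F$ is H\"older, and root-$n$ estimation on compact subsets of $\mathcal{D}$ when the errors also have a fourth moment;
\item an example with continuous $F$ in which H\"older regularity is lost, together with every polynomial uniform rate for estimators of polynomially bounded slope;
\item the minimax lower bounds $n^{-1/2}$ at a fixed nonzero point and, for $C^2$ error densities, $n^{-2/5}$ near the origin.
\end{itemize}
The example comes from Baire's theorem and is not explicit. We do not claim that H\"older continuity is necessary, and the exact modulus of continuity of $F$ at which smoothing stops remains open.

\appendix
\section{Assumptions and Proofs}

\noindent\textbf{Assumptions (a)}
\begin{enumerate}
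\item[(a1)] $\{X_t\}$ is the strictly stationary solution of (\ref{garch}), with $\alpha_0,\alpha_1,\beta>0$, $\alpha_1+\beta<1$ and i.i.d.\ errors of mean zero and variance one.
\item[(a2)] For some $\delta_0\in(0,1]$, $F$ is H\"older of order $\delta_0$ on every bounded interval.
\end{enumerate}
\textbf{Assumptions (b)}
\begin{enumerate}
\item[(b1)] $E\varepsilon_t^4<\infty$.
\item[(b2)] $\widehat\theta-\theta=O_p(n^{-1/2})$.
\end{enumerate}

Let $L_a$ send a measure to its image under $v\mapsto1+av$. On functions, $L_ag(v)=a^{-1}g((v-1)/a)$. The law of $V$ is fixed by $L=\int L_a\,\nu(da)$. Write
\[
M_m=A_1\cdots A_m,\qquad B_m=M_0+\cdots+M_{m-1},\qquad M_0=1,\quad B_0=0.
\]
Then $V=B_m+M_mV'$, where $V'$ is a copy of $V$ independent of $A_1,\ldots,A_m$. We denote the Wasserstein distance of order one by $W$.

A \emph{H\"older class} $\mathcal{N}$ is specified by numbers $0<b<\bar a<1$, $\delta\in(0,1]$ and constants $C_T$, $T>0$. It consists of the laws on $[b,\infty)$ with mean at most $\bar a$ such that $\nu(Q)\le C_T|Q|^\delta$ for all $T$ and all intervals $Q\subset[0,T]$.

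For smooth $g$ vanishing on $(-\infty,1]$, put
\[
[g]_j^2=\int v^{2j+3}|g^{(j)}(v)|^2dv,\qquad \|g\|_k^2=\sum_{j\le k}[g]_j^2 .
\]
A change of variable gives
\begin{equation}\label{scale}
\int(v-1)^{2j+3}|(L_ag)^{(j)}(v)|^2dv=a^2[g]_j^2 .
\end{equation}
For $a\ge b$ we have $v\le(1+1/b)(v-1)$ on the support of $L_ag$. Moreover, $\partial_aL_ag=-a^{-1}L_a\{(vg)'\}$. Hence, for $a,a'\ge b$,
\begin{equation}\label{lip}
\|L_ag\|_k\le Ca\|g\|_k,\qquad \|L_ag-L_{a'}g\|_k\le C|a-a'|\,\|g\|_{k+1}.
\end{equation}
Finally, $\int v^{1/2}|g|\le\|g\|_0$. For $l=1,2$, the function $u\mapsto e^{lu}g(e^u)$ has norm at most $C\|g\|_k$ in the Sobolev space $H^k(\R)$.

\vspace{10pt}\noindent\textbf{Proof of Theorem \ref{th1}: }
An interval of length $h$ for $A$ corresponds to at most two intervals of length at most $(h/\alpha_1)^{1/2}$ for $\varepsilon$. So $\nu$ belongs to a H\"older class with $\delta=\delta_0/2$. Lemma \ref{lem2} in section \ref{SUP}, with $g=0$, shows that $V$ has a smooth density with $\|p\|_k<\infty$ for all $k$. Thus all the derivatives of $\psi_l(u)=e^{lu}p(e^u)$ are bounded, and
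\begin{equation}\label{conv}
\Psi_l(x)=E\left[\psi_l\left(\log x^2-\log(\alpha_0\varepsilon^2)\right)\Ind(x\varepsilon>0)\right]
\end{equation}
is smooth for $x\ne0$. Given $\varepsilon$, the density of $X$ at $x$ is $2vp(v)\Ind(x\varepsilon>0)/|x|$, and $X=x$ forces $V=v$. This gives $f_X$ and (\ref{ratio}).\hfill$\Box$

\vspace{10pt}\noindent\textbf{Proof of Theorem \ref{th2}: }
Fix $\bar\beta\in(\beta,1)$. With probability tending to one, $\widehat\alpha_1>0$, $\alpha_0/2\le\widehat\alpha_0\le2\alpha_0$ and $\beta/2\le\widehat\beta\le\bar\beta$. On this event, subtracting the two recursions gives
\[
|\widehat\sigma_t^2-\sigma_t^2|\le|\widehat\theta-\theta|\,U_t+\bar\beta^{t-1}\sigma_1^2,\qquad
U_t=\sum_{j\ge0}\bar\beta^j(1+X_{t-1-j}^2+\sigma_{t-1-j}^2).
\]
Both $U_t$ and $\sigma_1^2$ are integrable and independent of $\varepsilon_t$, and $\widehat\sigma_t^2\ge\alpha_0/2$. Therefore, with $A_t=\alpha_1\varepsilon_t^2+\beta$,
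\begin{equation}\label{res}
\frac1n\sum_{t=1}^n\left\{|\widehat A_t-A_t|+\left|\log\frac{\widehat\alpha_0\widehat\varepsilon_t^2}{\alpha_0\varepsilon_t^2}\right|\right\}=O_p(n^{-1/2}).
\end{equation}

Let $\nu_n$ be the empirical law of the $A_t$. Both $W(\widehat\nu,\nu_n)$ and the Kolmogorov distance from $\nu_n$ to $\nu$ are $O_p(n^{-1/2})$. So, for large $n$ and with probability arbitrarily close to one, both are at most $Cn^{-1/2}$ and the mean of $\widehat\nu$ is at most a fixed $\bar a<1$. Let $Q\subset[0,T]$ be an interval of length $h$, and let $Q'$ be its $n^{-1/4}$-neighbourhood. On that event,
\[
\widehat\nu(Q)\le\nu_n(Q')+n^{1/4}W(\widehat\nu,\nu_n)\le C_{T+1}(h+2n^{-1/4})^\delta+Cn^{-1/4}.
\]
This is at most $C'_Th^{\delta/4}$ if $h\ge1/n$. If $h<1/n$, then $\widehat\nu(Q)\le h\sqrt n\le h^{1/2}$. Hence $\widehat\nu$ lies in a H\"older class that does not depend on $n$, and $\widehat p$ exists.

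Let $\widehat L$ and $L_{(n)}$ be the operators of $\widehat\nu$ and $\nu_n$. We have $\widehat p-p=\widehat L(\widehat p-p)+(\widehat L-L)p$. By Lemma \ref{lem2} and (\ref{lip}),
\begin{equation}\label{stab}
\|\widehat p-p\|_k\le C\|(\widehat L-L)p\|_{k+2}\le CW(\widehat\nu,\nu_n)+C\|(L_{(n)}-L)p\|_{k+2}.
\end{equation}
The last term is the norm of a centred i.i.d.\ average in a Hilbert space. Its second moment is at most $CE(A^2)/n$. So $\|\widehat p-p\|_k=O_p(n^{-1/2})$ for all $k$.

On each half-line, regard $\widehat\Psi_l$ as a function of $\log x^2$. It is an average of translates of $e^{lu}\widehat p(e^u)$, as in (\ref{conv}). We replace in turn $\widehat p$ by $p$, the estimated translations by the true ones, and the average by its expectation. Each step costs $O_p(n^{-1/2})$ in $H^{k+1}(\R)$: the first by (\ref{stab}), the second by (\ref{res}) and $\psi_l\in H^{k+2}(\R)$, and the third by independence. Sobolev's inequality and $\min_K\Psi_1>0$ give the result.\hfill$\Box$

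\vspace{10pt}\noindent\textbf{Proof of Theorem \ref{th3}: }
We use that $\Hs_s$ is an algebra. Also, on a compact interval, bounded subsets of $\Hs_s$ are relatively compact in $\Hs_{s'}$ for $s'<s$, by the Arzel\`a--Ascoli theorem and interpolation.

\emph{Step 1: a space of models.} Choose a compact interval $J_0\subset(0,1)$ whose interior contains $\{\alpha_1^*x^2/\alpha_0:x\in K\}$. The group $\Gamma=\{2^i3^j:i,j\in\mathbb{Z}\}$ is dense in $(0,\infty)$. Take $a_+\in\Gamma$ slightly below $1$, and then $a_-\in\Gamma$ slightly above $\beta^*$. Put $v_\pm=1/(1-a_\pm)$ and $I=[v_-,v_+]$. These choices can be made so that
\begin{equation}\label{mid}
v_+(a_--\beta)<\min J_0,\qquad \max J_0<v_-(a_+-\beta)
\end{equation}
for all $\beta$ in an open interval $\Theta\ni\beta^*$ with closure in $(0,a_-)$. Thus $\beta+y/v\in(a_-,a_+)$ whenever $y\in J_0$ and $v\in I$.

Let $\mathcal{P}$ be the set of laws on $[a_-,a_+]$, with the weak topology. To $(\nu,\beta)\in\mathcal{P}\times\Theta$ we attach the model with $\alpha_1=EA-\beta$ and $\varepsilon=\pm\{(A-\beta)/\alpha_1\}^{1/2}$, where the sign is symmetric and independent of $A$. This model satisfies (a1). The law $\mu$ of $V$ is carried by $I$, is weakly continuous in $\nu$, and does not depend on $\beta$. Put $Y=V(A-\beta)=\alpha_1X^2/\alpha_0$. By (\ref{nic}), it is enough to study $r(y)=E(V|Y=y)$.

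Let $J\subset J_0$ be a compact interval with rational endpoints, and let $N\ge1$ be an integer. Define $\mathcal{E}_{J,N}$ as the set of pairs $(\nu,\beta)$ for which some function $r$ on $J$, with $\|r\|_{\Hs_{1+1/N}}\le N$, satisfies
\begin{equation}\label{orth}
E\left[\{V-r(Y)\}\psi(Y)\right]=0\quad\mbox{for all continuous $\psi$ supported in $J$.}
\end{equation}
We call such an $r$ \emph{admissible}. By the Arzel\`a--Ascoli theorem, $\mathcal{E}_{J,N}$ is closed. We prove below that it has empty interior.

The laws with an atom of mass at least $1/N$ form a closed nowhere dense set, and so do those that vanish on a given open subinterval of $[a_-,a_+]$. By Baire's theorem, a dense set of pairs avoids every $\mathcal{E}_{J,N}$ and has $\nu$ atomless with full support. For these pairs $F$ is continuous, $\mu$ has support $I$, and the support of $Y$ contains $J_0$. We take such a pair with $\beta$ close to $\beta^*$ and $\nu$ close to the law of $\alpha_1^*\varepsilon^2+\beta^*$ under $F^*$, clipped to $[a_-,a_+]$. Since $a_-$ and $a_+$ are arbitrarily close to $\beta^*$ and $1$, the theorem follows.

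It remains to rule out that $\mathcal{E}_{J,N}$ contains a nonempty open set $\mathcal{U}$. Suppose that it does, and fix $s\in(1,1+1/N)$.

\emph{Step 2: keeping $r$ away from $V$.} Choose $(\nu_0,\beta_0)\in\mathcal{U}$ such that $\nu_0$ has a positive polynomial density $\sum_jc_j(a-\beta_0)^j$, with at least two nonzero coefficients. By (\ref{mid}), $Y$ has a positive density on $J$, and the only admissible function is
\[
r_0(y)=\frac{\sum_jc_jy^jEV^{-j}}{\sum_jc_jy^jEV^{-j-1}}.
\]
The ratio $EV^{-j}/EV^{-j-1}$ is strictly decreasing in $j$, so $r_0$ is not constant. Hence each $v\in I$ has some $a\in\Gamma\cap(a_-,a_+)$ with $v(a-\beta_0)\in{\rm int}\,J$ and $r_0(v(a-\beta_0))\ne v$. By compactness we obtain finitely many $\chi_l\in C_c^\infty(0,\infty)$ with sum one on $I$, points $a_l\in\Gamma\cap(a_-,a_+)$ and $c>0$ such that
\begin{equation}\label{away}
z(a_l-\beta)\in{\rm int}\,J,\qquad |z-r(z(a_l-\beta))|>c\qquad(z\in{\rm supp}\,\chi_l)
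\end{equation}
for $\beta=\beta_0$ and $r=r_0$. As $(\nu,\beta)\to(\nu_0,\beta_0)$, admissible functions converge uniformly to $r_0$, by compactness and uniqueness. We shrink $\mathcal{U}$ around $(\nu_0,\beta_0)$ so that (\ref{away}) holds throughout $\mathcal{U}$, for every admissible $r$.

\emph{Step 3: an arithmetic law.} Choose $\nu_1$ with finite support in $\Gamma$ and with $(\nu_1,\beta_0)\in\mathcal{U}$. We require that $a_-$, $a_+$ and all the $a_l$ are atoms, and that consecutive atoms $a<a'$ satisfy $(a'-\beta_0)/(a-\beta_0)<v_+/v_-$. Writing $A=2^i3^j$, we can also arrange that
\begin{equation}\label{drift}
E(i)<0,\qquad E(j)<0 .
\end{equation}
Indeed, $\Gamma\cap[a_-,a_+]$ has elements with $j$ arbitrarily large of either sign. Adding one atom of arbitrarily small mass therefore makes $E(j)\log3=\frac12\log a_+$. Since $E\log A\le\log a_+$, this forces $E(i)<0$.

Let $\zeta>0$ be small, $\|\nu-\nu_1\|_{TV}\le\zeta$ and $|\beta-\beta_0|\le\zeta$. Then $(\nu,\beta)\in\mathcal{U}$, and every atom $a$ of $\nu_1$ is an atom of $\nu$. The intervals $1+aI$ cover $I$, so $\mu$ has support $I$. The intervals $(a-\beta)I$ cover $J$, so the support of $Y$ contains $J$. Consequently the admissible $r$ is unique. By compactness, it depends continuously on these pairs $(\nu,\beta)$ in the norm of $\Hs_s$.

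\emph{Step 4: regularity passes from $r$ to $\mu$.} Let $D_\tau$ send a measure to its image under $v\mapsto\tau v$. Put $\tau=\tau_{l,a}(\beta)=(a-\beta)/(a_l-\beta)$ and
\[
w_{l,a}(z)=\chi_l(z)\,\frac{z/\tau-r(z(a_l-\beta))}{z-r(z(a_l-\beta))}.
\]
By (\ref{away}), these functions are bounded in $\Hs_s(\R)$, and they are continuous in $(\nu,\beta)$ in that norm. In (\ref{orth}) take $\psi(y)=h(z)\chi_l(z)/\{z-r(y)\}$, where $z=y/(a_l-\beta)$ and $h$ is any continuous function. This gives the identity of measures $\int w_{l,a}D_\tau\mu\,\nu(da)=0$. For $a=a_l$ the integrand is $\chi_l\mu$. We write $\nu=\nu_1+(\nu-\nu_1)$, solve for $\chi_l\mu$ and sum over $l$:
\[
\mu=-\sum_l\frac1{\nu_1\{a_l\}}\left[\sum_{a\ne a_l}\nu_1\{a\}\,w_{l,a}D_\tau\mu+\int w_{l,a}D_\tau\mu\,(\nu-\nu_1)(da)\right].
\]

The left side does not depend on $\beta$. Average the identity against a smooth probability density in $\beta$ supported in $[\beta_0-\zeta,\beta_0+\zeta]$. In the finite sum, split $w_{l,a}$ into its value $w^1_{l,a}$ at $(\nu_1,\beta_0)$ and the remainder. We obtain $\mu=g+\mathcal{R}\mu$, where $g$ collects the terms with $w^1_{l,a}$ and the linear operator $\mathcal{R}$ collects the others.

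As $\zeta\to0$, both $\|w_{l,a}-w^1_{l,a}\|_{\Hs_s}$ and $\|\nu-\nu_1\|_{TV}$ tend to zero uniformly, while $\tau$ stays in a compact subset of $(0,\infty)$. Fix $\zeta$ so small that $\mathcal{R}$ has norm at most $1/2$, both on finite signed measures and on $\Hs_s(\R)$. For $a\ne a_l$ we have $d\tau/d\beta=(a-a_l)/(a_l-\beta)^2\ne0$. The average of $D_\tau\mu$ is then the multiplicative convolution of $\mu$ with a fixed density in $C_c^\infty(0,\infty)$. So $g$ is a function, with $\|g\|_{\Hs_s}\le C$ uniformly in $\nu$.

Therefore $\mu=\sum_{k\ge0}\mathcal{R}^kg$ has a density of $\Hs_s(\R)$-norm at most $2C$, for every $\nu\in\mathcal{P}$ with $\|\nu-\nu_1\|_{TV}\le\zeta$. By (\ref{drift}), this contradicts Proposition \ref{prop1} in section \ref{SUP}.\hfill$\Box$

\vspace{10pt}\noindent\textbf{Proof of Corollary \ref{cor1}: }
Otherwise, for some $C$ and all large $n$, one realization $g_n$ of the estimator has Lipschitz constant at most $Cn^\lambda$ and error at most $C(\log n)^{-s}$. The law of $X_t$ charges every subinterval of $K'$. So $g_n$ converges uniformly, at the same rate, to a version $g$ of $\sigma^2$. Taking $n=\lceil|x-x'|^{-1/(2\lambda)}\rceil$ in
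\[
|g(x)-g(x')|\le2C(\log n)^{-s}+Cn^\lambda|x-x'|
\]
gives $g\in\Hs_s$, contrary to Theorem \ref{th3}.\hfill$\Box$

\vspace{10pt}\noindent\textbf{Proof of Theorem \ref{th4}: }
By Le Cam's two-point bound, it suffices to find two models whose samples are within $1/2$ in total variation and whose targets differ by the stated order. Put $S=(\alpha_0V)^{1/2}$. For a bounded continuous error density $f$,
\begin{equation}\label{bayes}
\sigma^2(x)=\alpha_0+\alpha_1x^2+\beta\,\frac{E[Sf(x/S)]}{E[S^{-1}f(x/S)]}.
\end{equation}

i) The law of $V$ does not depend on $\alpha_0$. With $f=\phi$, (\ref{bayes}) is analytic in $\alpha_0>0$ and exceeds $\alpha_0$, so it is not constant. Pick an interior point $\alpha_0$ of the given interval where its derivative is nonzero, and compare it with $\alpha_0+c_1n^{-1/2}$. The two laws of $\sigma_1^2$ are $o(1)$ apart in total variation, because $V$ has a density. Given the same $\sigma_1^2$ and the same past, the two conditional variances are at least $\alpha_0$ and differ by at most $c_1n^{-1/2}/(1-\beta)$. The Kullback divergence given $\sigma_1^2$ is therefore at most $Cc_1^2$. Take $c_1$ small.

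ii) Let $\kappa=ES/ES^{-1}$. Since $S$ has a density, there is an even $\Delta\in C_c^\infty(\R)$ with $E[(S-\kappa/S)\Delta(1/S)]\ne0$. As $1/S\le\alpha_0^{-1/2}$, we can modify $\Delta$ beyond this range so that $\int\Delta=\int z^2\Delta=0$. Put $h=n^{-1/5}$, $f_0=\phi$ and $f_1(z)=\phi(z)+c_1h^2\Delta(z/h)$. For small $c_1$ and large $n$, both densities are in the class, and their $\chi^2$ distance is at most $Cc_1^2/n$.

The two laws of $A$ lie in one H\"older class, at Wasserstein distance $O(h^5)$. As in (\ref{stab}), the two densities of $V$ satisfy $\int v^{1/2}|p_1-p_0|\le\|p_1-p_0\|_0=O(h^5)$. The sample is a function of $\sigma_1^2,\varepsilon_1,\ldots,\varepsilon_n$, so the total variation condition holds for small $c_1$. By (\ref{bayes}), the two values of $\sigma^2(h)$ differ by
\[
\beta c_1h^2\,\frac{E[(S-\kappa/S)\Delta(1/S)]}{\phi(0)ES^{-1}}+o(h^2),
\]
where $\kappa$ and the expectations refer to the Gaussian model.\hfill$\Box$

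\section{Supplementary results}\label{SUP}

\subsection{Preliminary results}

We use the following consequence of \cite[Theorem 1.5]{OrpAlt23}, which sharpens a theorem of \cite{Bou10}. \emph{Let $d\ge2$, $t\in(0,1]$, $dt>1$ and $C<\infty$. Then $\int e^{i\xi x_1\cdots x_d}\mu_1(dx_1)\cdots\mu_d(dx_d)\to0$ as $|\xi|\to\infty$, uniformly over probability measures on $[-1,1]$ with $\iint|x-y|^{-t}\mu_j(dx)\mu_j(dy)\le C$.}

For a permutation $\pi$ of $[m]=\{1,\ldots,m\}$, let $B_m^\pi$ be $B_m$ computed from $A_{\pi(1)},\ldots,A_{\pi(m)}$. Put $Z_m(\xi)=(m!)^{-1}\sum_\pi\exp(i\xi B_m^\pi)$.

\begin{lemma}\label{lem1}
Let $\mathcal{N}$ be a H\"older class and $d_0=\lfloor2/\delta\rfloor+1$. For every $m\ge d_0$,
\[
\limsup_{|\xi|\to\infty}\ \sup_{\nu\in\mathcal{N}}E|Z_m(\xi)|^2\le d_0!/m!.
\]
\end{lemma}
\noindent\textit{\textbf{Proof:}}
By exchangeability, $E|Z_m(\xi)|^2$ is the average over $\pi$ of $E\exp\{i\xi(B_m-B_m^\pi)\}$. Exactly $d_0!$ permutations satisfy $\pi[j]=[j]$ for all $j\ge d_0$. For any other $\pi$, let $d\ge d_0$ be the largest index with $\pi[d]\ne[d]$. Then $d<m$, and
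\[
B_m-B_m^\pi=\sum_{j\le d}\Big(\prod_{l\in[j]}A_l-\prod_{l\in\pi[j]}A_l\Big).
\]
The only monomial here that contains all of $A_1,\ldots,A_d$ is their product. Condition on the other variables and apply the Cauchy--Schwarz inequality once in each of $A_1,\ldots,A_d$. With independent copies $A_l'$, this gives
\[
\left|Ee^{i\xi(B_m-B_m^\pi)}\right|^{2^d}\le E\exp\Big\{i\xi\prod_{l\le d}(A_l-A_l')\Big\}.
\]
Conditioning on $A_l,A_l'\le T$ for all $l$, with $T\ge2$, changes the right side by at most $4d/T$. The conditional laws of $(A_l-A_l')/T$ have bounded energy of order $\delta/2$, uniformly in $\mathcal{N}$, and $d\delta/2>1$. Let $|\xi|\to\infty$, using the quoted result, and then let $T\to\infty$.\hfill$\Box$

\begin{lemma}\label{lem2}
Let $\nu\in\mathcal{N}$, and let $q$ be a finite signed measure on $[1,\infty)$ with $\int v\,d|q|<\infty$. Suppose that $q=Lq+g$, where $g$ is smooth, vanishes on $(-\infty,1]$ and has $\|g\|_k<\infty$ for all $k$. Then $q$ has a smooth density, and
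\[
\|q\|_k\le C\left(|q(\R)|+\|g\|_{k+2}\right),
\]
where $C$ depends only on $k$ and $\mathcal{N}$.
\end{lemma}
\noindent\textit{\textbf{Proof:}}
Put $\kappa=k+2$ and $\Lambda=|q(\R)|+\|g\|_\kappa$, and write $\Fo q(\xi)=\int e^{i\xi v}q(dv)$. Iterating the equation gives
\begin{equation}\label{iter}
\Fo q(\xi)=E\left[Z_m(\xi)\,\Fo q(\xi M_m)\right]+\sum_{j<m}E\left[e^{i\xi B_j}\Fo g(\xi M_j)\right].
\end{equation}
Here $Z_m(\xi)$ may replace $e^{i\xi B_m}$ because $M_m$ is symmetric in the multipliers. Since $L$ preserves mass, $\int g=0$. Hence $|\Fo g(\xi)|\le C\Lambda\min(|\xi|^{1/2},|\xi|^{-\kappa})$. Letting $m\to\infty$ in (\ref{iter}), and using $EM_j^{1/2}\le\bar a^{j/2}$, we get
\begin{equation}\label{low}
|\Fo q(\xi)|\le C\Lambda(1+|\xi|^{1/2}).
\end{equation}

Now fix $m$ with $(d_0!/m!)^{1/2}<b^{m\kappa}/2$. Let $\Omega(t)=\sup_{|\xi|\ge t}|\Fo q(\xi)|$, which is finite. Since $M_j\ge b^j$, Lemma \ref{lem1} and (\ref{iter}) give $t_0\ge1$, depending only on $k$ and $\mathcal{N}$, such that
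\[
\Omega(t)\le\tfrac12b^{m\kappa}\,\Omega(b^mt)+C\Lambda t^{-\kappa}\qquad(t\ge t_0).
\]
Taking $t=t_0$ and using (\ref{low}) shows that $\Omega(0)\le C\Lambda$. The function $\omega(t)=t^\kappa\Omega(t)$ is then at most $C\Lambda$ on $[0,t_0]$, and $\omega(t)\le\frac12\omega(b^mt)+C\Lambda$ beyond. So $\omega\le C\Lambda$ everywhere. By Fourier inversion, $q$ has a density whose derivatives up to order $k$ are bounded by $C\Lambda$. As $k$ is arbitrary, this density is smooth.

It remains to control the weights at infinity. Choose $T>1$ with $\gamma=\bar a\{T/(T-1)\}^{k+3/2}<1$. Let $0\le\chi\le1$ be smooth, equal to one on $(-\infty,T]$ and to zero on $[2T,\infty)$. Put $\widetilde L=(1-\chi)L$. By (\ref{scale}), Minkowski's inequality and Leibniz's rule,
\[
[\widetilde Lh]_j\le\gamma[h]_j+C\sum_{l<j}[h]_l\qquad(j\le k).
\]
This triangular system gives $\sum_{j\ge0}\|\widetilde L^jh\|_k\le C\|h\|_k$. Now $q=h+\widetilde Lq$, with $h=\chi q+(1-\chi)g$ and $\|h\|_k\le C\Lambda$. Moreover, $\int v\,d|\widetilde L^jq|\le\gamma^j\int v\,d|q|\to0$. Hence $q=\sum_j\widetilde L^jh$, which proves the bound.\hfill$\Box$

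\subsection{An arithmetic obstruction to regularity}

We keep the notation $\mathcal{P}$, $\Gamma$ and $I$ of the proof of Theorem \ref{th3}.

\begin{proposition}\label{prop1}
Let $\nu\in\mathcal{P}$ have finite support in $\Gamma$ and satisfy (\ref{drift}), and let $s>1$. There are no $\zeta,C>0$ such that $V$ has a density of $\Hs_s(\R)$-norm at most $C$ under every $\nu'\in\mathcal{P}$ with $\|\nu'-\nu\|_{TV}\le\zeta$.
\end{proposition}
\noindent\textit{\textbf{Proof:}}
Suppose that such constants exist, and let $p$ be the density under $\nu$. The operator $L$ is a finite sum, so it acts on arbitrary functions on $\R$, and $Lp=p$ pointwise. We construct a positive measure $\rho$ on $\R$ that has an atom and satisfies
\begin{equation}\label{inv}
\int(1+|y|)^{-3/2}\rho(dy)<\infty,\qquad \int Lg\,d\rho=\int g\,d\rho
\end{equation}
for all continuous $g$ with $g(y)=O(y^{-2})$ at infinity. We then show that (\ref{inv}) leaves no room for an atom.

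\emph{Step 1: three drift inequalities.} Let $G_0(y)=(1+|y|)^{-3/2}$. As $|y|\to\infty$, $LG_0(y)/G_0(y)\to EA^{1/2}<1$. So there is an interval $I'=[-R,R]$, with $R\ge v_+$, such that
\begin{equation}\label{lyap}
L^mG\le\gamma G+C\,\Ind_{I'}\qquad\mbox{for some }m\ge1,\ \gamma<1,\ C<\infty
\end{equation}
holds for $G=G_0$.

Note that $L^mg(y)=E[M_m^{-1}g(y')]$, where $y'=(y-B_m)/M_m$. If $y'\in I'$, then $y\in I'$ and $|V-y|\le2RM_m$. Since the density of $V$ is bounded,
\begin{equation}\label{poly}
L^m\Ind_{I'}(y)\le E\min\left(a_-^{-m},\frac{2R}{|V-y|}\right)\Ind_{I'}(y)\le Cm\,\Ind_{I'}(y)\qquad(m\ge1).
\end{equation}
The same bound holds for the operator of any $\nu'$ with $\|\nu'-\nu\|_{TV}\le\zeta$.

For $\ell=2,3$, let $|\cdot|_\ell$ be the $\ell$-adic absolute value. By (\ref{drift}), $E\log|A|_\ell>0$. Choose $t>0$ so small that $z_\ell=E|A|_\ell^{-t}<1$ and that the law $z_\ell^{-1}|a|_\ell^{-t}\nu(da)$ is within $\zeta$ of $\nu$. Define $G_\ell(y)=\max(1,|y|_\ell)^t$ on $\mathbb{Z}[1/6]\cap I'$, and $G_\ell=0$ elsewhere. We have $y'\in\mathbb{Z}[1/6]$ exactly when $y\in\mathbb{Z}[1/6]$. The pair $(B_m,M_m)$ takes finitely many values, so the ultrametric inequality gives
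\[
G_\ell(y')\le\left\{|M_m|_\ell^{-t}G_\ell(y)+C_m\right\}\Ind_{I'}(y').
\]
Applying (\ref{poly}) to the tilted law and to $\nu$, we obtain $L^mG_\ell\le Cmz_\ell^mG_\ell+C_m'\Ind_{I'}$. For large $m$, this is (\ref{lyap}) for $G_2$ and $G_3$.

\emph{Step 2: construction of $\rho$.} Choose $y_0\in\mathbb{Z}[1/6]$ with $p(y_0)>0$. For $0<\lambda<1$, define a positive measure on $\mathbb{Z}[1/6]$ by
\[
\int g\,d\rho_\lambda=c_\lambda^{-1}\sum_{k\ge0}\lambda^kL^kg(y_0),\qquad c_\lambda=\sum_{k\ge0}\lambda^kL^k\Ind_{I'}(y_0).
\]
By (\ref{poly}), $c_\lambda$ is finite. Also $c_\lambda\ge p(y_0)/\{(1-\lambda)\sup p\}$, which tends to infinity as $\lambda\uparrow1$.

If $G\ge0$ satisfies (\ref{lyap}), the sums $S_n=\sum_{k<n}\lambda^kL^kG(y_0)$ obey $S_n\le S_{n+m}\le S_m+\gamma S_n+Cc_\lambda$. So the $\rho_\lambda$-integrals of $G_0$, $G_2$ and $G_3$ stay bounded. Let $\rho$ be a vague limit of $\rho_\lambda$ along a sequence $\lambda\uparrow1$. The bound for $G_0$ allows us to pass to the limit in
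\[
\int g\,d\rho_\lambda=\lambda\int Lg\,d\rho_\lambda+g(y_0)/c_\lambda,
\]
which proves (\ref{inv}). Only finitely many points of $\mathbb{Z}[1/6]\cap I'$ have $G_2+G_3$ below a given level. Since $\rho_\lambda(I')=1$, a fixed finite set has $\rho_\lambda$-mass at least $1/2$. Hence $\rho$ has an atom.

\emph{Step 3: perturbation and analytic continuation.} Fix $s'\in(1,s)$. For $g\in\Hs_{s'}(\R)$ supported in $I$, let $\Ca g(w)=\int g(v)(v-w)^{-1}dv$. Because $s'>1$, $g$ is Dini continuous. So $|\Ca g|\le C\|g\|_{\Hs_{s'}}$, and $\Ca g$ extends continuously to $\R$ from the upper half-plane $\mathbb{H}$ (see \cite[Chapter III]{Gar81}). On $\R$ we use these boundary values. The transform commutes with each $L_a$. If $\int g=0$, then $|\Ca g(y)|\le C\|g\|_{\Hs_{s'}}(1+|y|)^{-2}$.

For $a\in[a_-,a_+]$ and small $\eta>0$, let $p_\eta$ be the density of $V$ under $(1-\eta)\nu+\eta\delta_a$. Then
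\[
(p_\eta-p)-L(p_\eta-p)=\eta(L_a-L)p_\eta .
\]
Apply $\Ca$ and integrate with respect to $\rho$. The left side gives zero, by (\ref{inv}). As $\eta\to0$, $p_\eta\to p$ weakly and boundedly in $\Hs_s$, hence in $\Hs_{s'}$. Dividing by $\eta$ and passing to the limit, we find that
\[
\Phi(a)=\int\left\{a^{-1}\Ca p\left(\frac{y-1}a\right)-\Ca p(y)\right\}\rho(dy)
\]
vanishes on $[a_-,a_+]$.

For $\im a<0$, the first term in braces equals $E(1+aV-y)^{-1}$ and is analytic in $a$. It is continuous as $a$ approaches $(0,\infty)$ from below. Indeed, $(y-1)/a\in\mathbb{H}$ if $y>1$, and $(y-1)/a$ stays away from $I$ if $y\le1$. The whole integrand is $O((1+|y|)^{-2})$, locally uniformly in $a\ne0$. By the reflection principle, $\Phi$ vanishes in the entire lower half-plane.

Introduce the positive harmonic function
\[
u(w)=\int\frac{\im w}{|w-y|^2}\,\rho(dy),\qquad w\in\mathbb{H}.
\]
The imaginary part of $\Phi(\bar z)=0$ says that $Eu(1+zV)=c$ for all $z\in\mathbb{H}$, where $c=\pi\int p\,d\rho$. The operator $L_a$ sends the Poisson kernel at $w$ to the Poisson kernel at $1+aw$. So (\ref{inv}) gives $u(w)=Eu(1+Aw)$. Taking $A$ independent of $V$, we conclude that
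\begin{equation}\label{two}
Eu(zV)=Eu(1+zAV)=c=Eu(1+zV)\qquad(z\in\mathbb{H}).
\end{equation}

\emph{Step 4: $u$ is constant.} We need the following uniqueness property. Let $h$ be continuous and bounded on $(0,\infty)$, with $h(t)=O(1/t)$ at infinity and $Eh(tV)=0$ for all $t>0$. Then $h=0$. To see this, note that Fubini's theorem gives $EV^{-\lambda}\int_0^\infty h(t)t^{\lambda-1}dt=0$ for $0<\lambda<1$. The Mellin transform of $h$ is analytic in the corresponding strip, so it vanishes there, and $h=0$.

Fix a ray from the origin in $\mathbb{H}$. Since $V\in I$, Harnack's inequality and (\ref{two}) show that $u(z)$ and $u(1+z)$ are bounded on this ray. The gradient bound $|\nabla u(w)|\le2u(w)/\im w$ then gives $u(1+z)-u(z)=O(1/|z|)$ along it. By (\ref{two}) and the uniqueness property, $u(1+z)=u(z)$ on every ray.

Thus $u$ is periodic, and it is bounded for $\im z\ge1$. As a harmonic function of $e^{2\pi iz}$, it has a removable singularity at zero. So $u$ tends to a constant exponentially fast as $\im z\to\infty$, and this constant is $c$ by (\ref{two}). The uniqueness property, applied to $u-c$ on each ray, gives $u\equiv c$. But an atom of $\rho$ at $y$ implies $u(y+it)\ge\rho\{y\}/t\to\infty$ as $t\downarrow0$, a contradiction.\hfill$\Box$

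\end{document}
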